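\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{example}

\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{When Is Updating a Set of Probabilities Minimax Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent whose uncertainty is described by a set $\cP$ of distributions observes a random variable $X$, updates $\cP$, and then takes a minimax action. Gr\"unwald and Halpern gave sufficient conditions for two updates, conditioning and ignoring the observation, to yield an a priori minimax-optimal decision rule for every loss function. We give a necessary and sufficient condition that applies to every update. When the distribution of $X$ is known, it says that conditioning is optimal exactly if $\cP$ is closed under pasting \emph{acyclic} families of conditional distributions; rectangularity asks this of all families. When every distribution gives every observation positive probability, we show that at most one update is optimal, identify it, and characterize \emph{time consistency}. Finally, we show that deciding whether a polytope of distributions is time consistent is complete for the universal theory of the reals.
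\end{abstract}

\section{Introduction}

Consider an agent who knows only that the joint distribution of an observation $X$ and an outcome $Y$ lies in a set $\cP$. She will see $X$, choose an action, and suffer a loss that depends on the action and on $Y$. If she uses the minimax criterion, she can proceed in two ways. She can commit in advance to a decision rule whose worst-case expected loss over $\cP$ is least. Or she can wait for the value $x$, replace $\cP$ by an updated set of distributions on the outcomes, and choose an action that is minimax for that set. The attraction of the second way is that the updating can be done once, by someone who does not know the loss function. But it can lead to a worse rule than the first, a failure known as \emph{time inconsistency} \citep{Aug03,Sei04}. When is nothing lost by updating first?

\citet{GH07} (GH below) studied this question through a game between the agent and a bookie who picks a distribution from $\cP$. They proved that conditioning loses nothing if $\cP$ is \emph{rectangular}, that is, closed under pasting together its marginals and conditionals (their Proposition~4.2). They also proved that ignoring the observation loses nothing if $\cP$ contains enough product distributions (their Theorem~4.3). The journal version \citep[Theorems~4.4 and~5.1]{GH11} develops the connection with time consistency, and its conditions too are stated as sufficient ones. \citet{ES03} do have a converse for rectangularity, but it concerns \emph{dynamic consistency}, which constrains the agent's entire preference order. Here only the optimal rules are constrained, and the same actions are available after every observation.

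The last point turns out to be decisive. Because a single loss function is used after all observations, the worst-case conditional distributions at different observations cannot be chosen independently. They all maximize the same concave function, the generalized entropy of the loss \citep{GD04}. They therefore behave like the choices of one consumer from several budget sets, and obey an acyclicity condition of the kind familiar from revealed preference theory \citep{Afr67,CDD14}. We show that the acyclic families are exactly the ones that need to be tested.

This lets us go beyond GH in three ways. First, our main result (Theorem~\ref{thm:main}) gives a necessary and sufficient condition, in which no loss function appears, for an \emph{arbitrary} update to be minimax optimal for all loss functions. Conditioning, ignoring, and conditioning on a coarsening of $X$ are special cases. The condition can be far weaker than rectangularity. For binary outcomes and $n$ observations with a known distribution, it asks $\cP$ to contain at most $2n$ specified distributions, where rectangularity asks for up to $2^n$.

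Second, GH asked whether it is always optimal to condition on something, and showed that conditioning on a coarsening of $X$ does not always work. We show that, if all observations have positive probability, there is just one candidate for an optimal update: discard the distributions that can be made noisier without leaving $\cP$, and condition the others. Under the same assumption we characterize time consistency. It follows, for instance, that no update at all is optimal for every loss function in the Monty Hall problem, or in any nontrivial robust Bayesian model with a strictly positive likelihood.

Third, we show that acyclicity cannot be traded for a condition that is easy to check. Deciding whether conditioning is optimal is complete for the universal theory of the reals, even for a rectangular polytope cut by one additional inequality.

We proceed as follows. Section~\ref{sec:def} sets up the framework, and Section~\ref{sec:char} states the main theorem. Section~\ref{sec:unique} treats uniqueness and time consistency, and Section~\ref{sec:complexity} treats complexity. Further related work is discussed in Section~\ref{sec:disc}. The proofs are in the appendix.

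\section{Notation and Definitions}\label{sec:def}

\paragraph{Preliminaries:}
The variables $X$ and $Y$ take values in finite sets $\cX$ and $\cY$, and $n=|\cX|$. We write $\Delta(S)$ for the set of distributions on $S$. Throughout, $\cP\subseteq\Delta(\cX\times\cY)$ is nonempty, closed, and convex. Convexity costs nothing, since passing to the convex hull changes no worst-case expectation, conditional or not. The sets of marginals of $\cP$ are $\cP_\cX$ and $\cP_\cY$. We assume that each $x$ has positive probability under some member of $\cP$, and call $\cP$ \emph{conservative} if each $x$ has positive probability under every member.

We view an element $f$ of $\R^{\cX\times\cY}$ as an array with rows $f_x\in\R^\cY$. A dot denotes the standard inner product, and $|\cdot|$ the Euclidean norm. For $v\in\R^\cY$, the array $[v]_x$ has row $x$ equal to $v$ and all other rows zero. A distribution $P$ has rows $P_x$ of total mass $P(x)$; if $P(x)>0$, then $P^x=P_x/P(x)$ is the conditional distribution of $Y$. For $m\in\Delta(\cX)$ and an array $q$, the array $m\otimes q$ has rows $m(x)q_x$.

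A \emph{garbling} of a nonnegative array $P$ is an array $TP$ with rows $(TP)_z=\sum_xT(z\mid x)P_x$, where $T(\cdot\mid x)\in\Delta(\cX)$ for each $x$. It is the result of passing the observation through a noisy channel \citep{Bla53}.

\paragraph{Loss Functions and Decision Rules:}
A \emph{loss function} is a map $L:\cY\times\cA\to\R$, where $\cA$ is any finite nonempty set of actions. A randomized action $\alpha\in\Delta(\cA)$ has loss vector $L_\alpha=\sum_a\alpha(a)L(\cdot,a)$. A \emph{decision rule} is a map $\delta:\cX\to\Delta(\cA)$, and $L_\delta$ is the array with rows $L_{\delta(x)}$. The rule is \emph{a priori minimax optimal} if it minimizes $\max_{P\in\cP}P\cdot L_\delta$.

\paragraph{Updates:}
An \emph{update} is a family $\cQ=(\cQ_x)_{x\in\cX}$ of nonempty closed convex subsets of $\Delta(\cY)$. A \emph{selection} from $\cQ$ is an array $q$ with $q_x\in\cQ_x$ for all $x$. \emph{Conditioning} is the update in which $\cQ_x$ is the closure of $\{P^x:P\in\cP,\ P(x)>0\}$, and \emph{ignoring} is the update $\cQ_x=\cP_\cY$. The set $\cP$ is \emph{rectangular} if $m\otimes q\in\cP$ for every $m\in\cP_\cX$ and every selection $q$ from conditioning.

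A rule $\delta$ is \emph{based on} $\cQ$ if, for each $x$, the action $\delta(x)$ minimizes $\max_{p\in\cQ_x}p\cdot L_\alpha$ over $\alpha\in\Delta(\cA)$. The \emph{least-norm rule} breaks ties by choosing the minimizer with the smallest $|\alpha|$. The rules based on conditioning are the a posteriori minimax-optimal rules of GH.

\begin{definition}
An update $\cQ$ is
\begin{itemize}
\item \emph{optimal} if, for every loss function, some rule based on $\cQ$ is a priori minimax optimal;
\item \emph{sound} if, for every loss function, every rule based on $\cQ$ is a priori minimax optimal;
\item \emph{complete} if, for every loss function, every a priori minimax-optimal rule is based on $\cQ$.
\end{itemize}
\end{definition}

Soundness and completeness each imply optimality. GH proved that conditioning is optimal if $\cP$ is rectangular, and complete if $\cP$ is also conservative. In the terminology of \citet{GH11}, \emph{weak time consistency} means that conditioning is sound, and \emph{time consistency} means that it is sound and complete. They fix $\cA$, but this makes no difference once $|\cA|\ge2n$ (Lemma~\ref{lem:actions}).

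\section{Characterizing Minimax-Optimal Updates}\label{sec:char}

Imagine a convex body that grows inside $\Delta(\cY)$, and record the point at which it first touches each set $\cQ_x$. The following definition describes selections that arise in this way.

\begin{definition}
A selection $q$ from $\cQ$ is \emph{acyclic} if $\cX$ can be enumerated as $x_1,\dots,x_n$ so that
\[
\cQ_{x_j}\cap\conv\{q_{x_1},\dots,q_{x_j}\}=\{q_{x_j}\}\qquad\text{for }j=1,\dots,n.
\]
\end{definition}

For example, choosing from each $\cQ_x$ the point nearest to a fixed point gives an acyclic selection. On the other hand, $q$ is not acyclic if there are $x$ and $z$ such that $q_x\ne q_z$ and both points lie in $\cQ_x\cap\cQ_z$.

Given a selection $q$, let
\[
\cP[q]=\{P\in\cP:P_x=P(x)q_x\text{ for all }x\}
\]
be the set, possibly empty, of members of $\cP$ whose conditionals are given by $q$. We need two kinds of changes that the bookie could make to such a distribution:
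\[
S(q)=\{[p-q_x]_x:x\in\cX,\ p\in\cQ_x\},\qquad
R(q)=\{[q_z]_z-[q_z]_x:x,z\in\cX\}.
\]
A \emph{substitution} in $S(q)$ moves the conditional at $x$ toward another member of $\cQ_x$. A \emph{relabeling} in $R(q)$ takes mass distributed as $q_z$ away from observation $x$ and gives it to observation $z$. If the agent plays a minimax action at each $x$ and $q_x$ is least favorable there, neither change increases her loss. Let $C(q)$ be the closed convex cone generated by $S(q)\cup R(q)$.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Fix $\cP$ and an update $\cQ$.
\begin{itemize}
\item[(a)] $\cQ$ is optimal if and only if, for every acyclic selection $q$ and every $P\in\cP$, some garbling of $P+q$ lies in $\cP[q]+q+C(q)$. If $\cP$ is conservative, the equivalence also holds with both terms ``$+\,q$'' deleted. If $\cQ$ is optimal, then the least-norm rule is a priori minimax optimal for every loss function.
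\item[(b)] $\cQ$ is sound if and only if $\cP\subseteq\cP[q]+C(q)$ for every acyclic selection $q$.
\end{itemize}
\end{restatable}

Both parts require $\cP$ to realize every acyclic selection, and to do so in a way on which the bookie cannot improve. The term $q$ in part (a) gives weight to observations that the bookie might otherwise never produce. The last statement of (a) says that an agent using an optimal update can forget $\cP$: she can act on the basis of $\cQ_x$ and $L$ alone, even when there are ties.

For ignoring, the acyclic selections are the constant ones. So if ignoring is optimal, then every $p\in\cP_\cY$ is the marginal of a product distribution in $\cP$. This is the sufficient condition of GH, which is therefore also necessary.\footnote{An argument for this special case, using the Brier score, survives in a commented-out part of the arXiv source file of GH. We do not claim the special case as new.} For conditioning, the theorem takes a particularly simple form when the distribution of $X$ is known.

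\begin{restatable}{corollary}{corKnown}\label{cor:known}
Let $\cQ$ be conditioning. If $m\otimes q\in\cP$ for every $m\in\cP_\cX$ and every acyclic selection $q$, then $\cQ$ is sound. If $\cP_\cX$ is a singleton, then this condition, soundness, and optimality are equivalent.
\end{restatable}

\begin{example}
Suppose that $\cY=\{0,1\}$ and $\cP_\cX=\{m\}$. Identify a distribution on $\cY$ with the probability of $1$, so that conditioning gives intervals $\cQ_x$. Let $q(t)$ select from each interval the point nearest to $t$. Every acyclic selection has this form: for $t=q_{x_1}$, the definition shows that $\cQ_x$ meets the segment $[t,q_x]$ only in $q_x$. The map $t\mapsto q(t)$ is affine between consecutive endpoints of the intervals, and constant beyond the outermost ones. Thus conditioning is sound if and only if $m\otimes q(t)\in\cP$ for each of the at most $2n$ endpoints $t$.

For instance, let $n=2$ and let the pairs of conditionals form the triangle with vertices $(0.1,0.7)$, $(0.3,0.7)$, and $(0.3,0.9)$. Conditioning is sound, although the corner $(0.1,0.9)$ is missing. With $n$ disjoint intervals of positive length, the required set is a simplex that fills only a fraction $1/n!$ of the box $\prod_x\cQ_x$.
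\end{example}

\section{Garbling, Conditioning, and Time Consistency}\label{sec:unique}

Theorem~\ref{thm:main} tests a given update. We now ask which update should be tested. In this section $\cP$ is conservative.

\begin{definition}
A distribution $P\in\cP$ is \emph{irreducible} if every garbling of $P$ that belongs to $\cP$ has the same conditionals as $P$. Let $\cQ^*_x$ be the closed convex hull of $\{P^x:P\text{ is irreducible}\}$.
\end{definition}

Irreducible distributions exist (Lemma~\ref{lem:irred}), so $\cQ^*$ is an update.

\begin{restatable}{theorem}{thmUnique}\label{thm:unique}
Let $\cP$ be conservative.
\begin{itemize}
\item[(a)] If $\cQ$ is optimal, then $\cQ_x=\{P^x:P\text{ is irreducible}\}$ for all $x$. In particular, $\cQ=\cQ^*$.
\item[(b)] If $\cP_\cX=\{m\}$, then an optimal update exists if and only if $m\otimes q\in\cP$ for every acyclic selection $q$ from $\cQ^*$.
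\end{itemize}
\end{restatable}

Thus, for any conservative $\cP$, an optimal update exists exactly when $\cQ^*$ passes the test of Theorem~\ref{thm:main}(a). Whenever conditioning, ignoring, or any other update is optimal, it amounts to ordinary conditioning of the irreducible distributions.

\begin{example}\label{ex:channel}
Let $Y$ be a fair coin, and let $X$ be a report of $Y$ that is wrong with some probability $e\in[0.1,0.3]$, independently of $Y$. Only the distribution with $e=0.3$ is irreducible. By Theorem~\ref{thm:unique}, the unique optimal update conditions this one distribution. It is not obtained by conditioning all of $\cP$ on any partition of $\cX$.
\end{example}

The next result characterizes completeness. Together with Theorem~\ref{thm:main}(b), it characterizes time consistency for conservative sets. Informally, it says that $\cP$ must be rectangular to first order, up to relabelings, at each irreducible distribution.

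\begin{restatable}{theorem}{thmComplete}\label{thm:complete}
Let $\cP$ be conservative. An update $\cQ$ is complete if and only if, for every irreducible $P$, the array $q=(P^x)_{x\in\cX}$ is a selection from $\cQ$ and $S(q)$ is contained in the closed convex cone generated by $(\cP-P)\cup R(q)$.
\end{restatable}

These results rule out all updates at once in two standard settings. The first is that of coarse data, where an observation excludes some outcomes. Let $\cY_x$ be the set of $y$ such that $P(x,y)>0$ for some $P\in\cP$.

\begin{restatable}{corollary}{corCoarse}\label{cor:coarse}
Suppose that $\cP$ is conservative and that $\cY_z\not\subseteq\cY_x$ whenever $z\ne x$. Then an optimal update exists if and only if $\cP$ is rectangular.
\end{restatable}

\begin{example}[The Monty Hall Problem]
A car is placed uniformly at random behind one of three doors. The contestant picks door 1, and the host, following an unknown strategy, opens door 2 or door 3 to show a goat. The two sets $\cY_x$ are $\{1,3\}$ and $\{1,2\}$, and each observation has probability at least $1/3$. The set $\cP$ is not rectangular. Indeed, it is possible that door 2 is opened with probability $1/3$, and it is possible that the car is then equally likely to be behind doors 1 and 3. Pasting these together would put the car behind door 3 with probability $1/6$. GH showed that conditioning on a partition fails in this problem. By Corollary~\ref{cor:coarse}, every other update also fails for some loss function.
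\end{example}

The second setting is robust Bayesian analysis. In contrast to Example~\ref{ex:channel}, the likelihood is known and the prior is not.

\begin{restatable}{corollary}{corBayes}\label{cor:bayes}
Let $\cP$ consist of the distributions $\pi(y)W(x\mid y)$, where $W$ is a fixed strictly positive likelihood and $\pi$ ranges over a closed convex set $\Gamma\subseteq\Delta(\cY)$. Then an optimal update exists if and only if $\Gamma$ is a singleton or $X$ and $Y$ are independent under every member of $\cP$.
\end{restatable}

\section{The Complexity of Time Consistency}\label{sec:complexity}

Acyclicity is a nonlinear condition, and one might hope for a simpler criterion when $\cP$ is a polytope. Recall that $\exists\R$ is the class of problems that reduce in polynomial time to deciding an existential sentence about polynomial inequalities over the reals. It contains NP, and the complements of its problems form the class $\forall\R$; see \citet{Mat14}.

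\begin{restatable}{theorem}{thmHard}\label{thm:hard}
Let $\cP$ be given by a system of rational linear inequalities. It is $\forall\R$-complete to decide whether conditioning is optimal, whether it is sound, whether it is complete, and whether it is both sound and complete. Hardness holds even if $X$ is uniform under every member of $\cP$, $\cX\subseteq\cY$, and $\cP$ is obtained from a rectangular polytope by adding one constraint of the form $P(X=Y)\le\gamma$. For such sets, it is also $\forall\R$-hard to decide whether any optimal update exists.
\end{restatable}

In particular, these problems are coNP-hard. Moreover, unless $\mathrm{NP}=\exists\R$, time inconsistency does not always have a certificate that can be checked in polynomial time, although $2n$ actions always suffice to exhibit it.

\section{Discussion}\label{sec:disc}

We have determined when an agent can separate updating from acting at no cost in minimax loss. The answer depends on the acyclic selections from her updated sets. Rectangularity is necessary in the setting of Corollary~\ref{cor:coarse}, where almost all selections are acyclic, but in general it asks for much more than is needed.

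Our negative results leave room for updates that use some knowledge of the decision problem. GH observed that an a priori minimax rule is a best response to a least favorable distribution, which depends on the loss function; see also \citet{LP26}. \citet{HK07} obtain dynamic consistency by conditioning a subset of the distributions, chosen with reference to the feasible acts and the initial choice. Our results say when such dependence can be avoided. Another option is to restrict the losses. For coarse data, \citet{OKFG16} find single updates that are optimal for large classes of loss functions, such as the symmetric ones in games like Monty Hall. Corollary~\ref{cor:coarse} shows that some such restriction is needed. A third option is to change the requirement. \citet{Lim26} characterizes the robust Bayesian models, with a common predictive distribution, in which a priori and a posteriori comparisons with constant rules are consistent. Finally, Example~\ref{ex:channel} is a simple instance of the phenomenon, studied by \citet{HS73}, in which one distribution is least favorable for many problems at once. An optimal update allows the least favorable distribution to vary with the loss function.

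Some questions remain. Theorem~\ref{thm:main} holds for all $\cP$, but we have proved Theorems~\ref{thm:unique} and~\ref{thm:complete} only for conservative sets. We have not shown that the existence of an optimal update can be decided in $\forall\R$. It would also be interesting to know what replaces acyclicity when there are fewer than $2n$ actions, or when observations arrive in several stages.

\appendix
\section{Proofs}

We use the minimax theorem in the following form \citep{Sio58}. A continuous function on a product of two nonempty compact convex subsets of normed spaces, concave in the first argument and convex in the second, has a saddle point. Any maximin strategy and any minimax strategy then form a saddle point.

\paragraph{Entropies:}
An \emph{entropy} is a function $H(v)=\min_{g\in K}v\cdot g$ on $\R_{\ge0}^\cY$, where $K\subseteq\R^\cY$ is nonempty and compact. We may and do take $K$ to be convex. An entropy is continuous, concave, and positively homogeneous, so it is determined by its values on $\Delta(\cY)$. When we give a formula for an entropy, or call it strictly concave, we refer to these values. Every concave function $\R^\cY\to\R$ defines an entropy, since its tangent affine functions at points of $\Delta(\cY)$ have bounded coefficients and agree on $\Delta(\cY)$ with linear functions. Nonnegative combinations of entropies are entropies. We write $B$ for the strictly concave entropy $B(p)=-|p|^2$.

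For a nonnegative array $P$, let $\bar H(P)=\sum_xH(P_x)$, and let $V(H)=\max_{P\in\cP}\bar H(P)$. A \emph{maximizer} of $\bar H$ is a member of $\cP$ that attains $V(H)$. A selection $q$ \emph{fits} $H$ if $q_x$ maximizes $H$ on $\cQ_x$ for every $x$.

A loss function has entropy $H_L(v)=\min_\alpha v\cdot L_\alpha$. As in \citet{GD04}, the minimax theorem gives
\begin{equation}\label{eq:value}
\min_\delta\max_{P\in\cP}P\cdot L_\delta=V(H_L),\qquad
\min_\alpha\max_{p\in\cQ_x}p\cdot L_\alpha=\max_{p\in\cQ_x}H_L(p).
\end{equation}
We regard an array $f$ as the loss function with $\cA=\cX$ and $L(y,z)=f_z(y)$. Its entropy is $H_f(v)=\min_zv\cdot f_z$, and the \emph{identity rule} $\delta(x)=x$ has $L_\delta=f$. Since entropies are superadditive, and since $T(\cdot\mid x)$ can be chosen separately for each $x$,
\begin{equation}\label{eq:garble}
\bar H(TP)\ge\bar H(P),\qquad \min_T\,(TP)\cdot f=\bar H_f(P).
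\end{equation}

Let $F(q)=\{f:c\cdot f\le0\text{ for all }c\in C(q)\}$. Thus $f\in F(q)$ if and only if
\[
p\cdot f_x\le q_x\cdot f_x\le q_x\cdot f_z\qquad\text{for all }x,z\in\cX\text{ and }p\in\cQ_x.
\]
Two observations follow directly from this and \eqref{eq:value}.
\begin{itemize}
\item[(O1)] Suppose that $q$ fits the entropy $H$ defined by $K$, and that $f$ has rows in $K$ with $\max_{p\in\cQ_x}p\cdot f_x=H(q_x)$. Then $q_x\cdot f_x=H(q_x)$ and $f\in F(q)$. Such an $f$ exists by the minimax theorem. If $H=H_L$, we can take $f=L_\delta$ for any $\delta$ based on $\cQ$.
\item[(O2)] If $f\in F(q)$, then $H_f(q_x)=q_x\cdot f_x$, the selection $q$ fits $H_f$, and the identity rule for $f$ is based on $\cQ$.
\end{itemize}

To prove Theorem~\ref{thm:main}, we need four lemmas. The first is in the spirit of Afriat's theorem. Its second part gives only an approximate rationalization, which is enough for our purposes and covers sets that touch tangentially.

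\begin{lemma}\label{lem:afriat}
(a) Every entropy is fitted by some acyclic selection.
(b) If $q$ is acyclic and $\eta>0$, there is a strictly concave entropy $G$ such that $G(p)<G(q_x)$ whenever $p\in\cQ_x$ and $|p-q_x|\ge\eta$.
\end{lemma}

\begin{proof}
(a) Rank the points of $\Delta(\cY)$ lexicographically by $(H(p),B(p))$. Each $\cQ_x$ has a unique best point $q_x$, because the points maximizing $H$ on $\cQ_x$ form a compact convex set and $B$ is strictly concave. For any $r$, the points ranked at least as high as $r$ form a convex set. Indeed, a proper mixture of two such points has $H\ge H(r)$; if equality holds, both points have $H=H(r)$, so the mixture has $B\ge B(r)$. Enumerate $\cX$ so that the $q_x$ go from best to worst. Every point of $\conv\{q_{x_1},\dots,q_{x_j}\}$ is then ranked at least as high as $q_{x_j}$, and the only such point in $\cQ_{x_j}$ is $q_{x_j}$.

(b) Take an enumeration that shows $q$ to be acyclic, and let $D_j=\conv\{q_{x_1},\dots,q_{x_j}\}$. The compact set $E_j=\{p\in\cQ_{x_j}:|p-q_{x_j}|\ge\eta\}$ is disjoint from $D_j$. So there is $\theta_j>0$ with $\dist(p,D_j)\ge\theta_j$ on $E_j$. Choose $c_1,\dots,c_n>0$ in turn so that $c_j\theta_j>1+2\sum_{i<j}c_i$, and let
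\[
G(p)=B(p)-\sum_ic_i\dist(p,D_i).
\]
We have $q_{x_j}\in D_i$ for $i\ge j$, and $\Delta(\cY)$ has diameter less than $2$. Hence, for $p\in E_j$,
\[
G(q_{x_j})\ge-1-2\sum_{i<j}c_i>-c_j\theta_j\ge G(p).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:strict}
Let $\cQ$ be optimal, let $H$ be a strictly concave entropy, and let $q$ be the unique selection that fits $H$. Then every maximizer of $\bar H$ lies in $\cP[q]$.
\end{lemma}

\begin{proof}
Let $H$ be defined by $K$, and take finite sets $K_k\subseteq K$ that converge to $K$ in the Hausdorff metric. View $K_k$ as the set of loss vectors of a loss function. Its entropy $H_k$ converges to $H$ uniformly on $\Delta(\cY)$. By optimality and \eqref{eq:value}, there is an array $f^k$ with rows in $K$ such that $\max_{P\in\cP}P\cdot f^k=V(H_k)$ and $\max_{p\in\cQ_x}p\cdot f^k_x=\max_{p\in\cQ_x}H_k(p)$. A limit point $f$ has rows in $K$ and satisfies
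\[
\max_{P\in\cP}P\cdot f=V(H),\qquad \max_{p\in\cQ_x}p\cdot f_x=H(q_x).
\]
So the linear function $p\mapsto p\cdot f_x$ lies above $H$ and touches it at $q_x$. By strict concavity, it touches $H$ at no other point of $\Delta(\cY)$. If $P$ is a maximizer, then $\bar H(P)\le P\cdot f\le V(H)=\bar H(P)$. Hence $P_x\cdot f_x=H(P_x)$ for all $x$, and so $P^x=q_x$ whenever $P(x)>0$.
\end{proof}

\begin{lemma}\label{lem:max}
If $\cQ$ is optimal and $q$ is an acyclic selection that fits an entropy $H$, then $\cP[q]$ contains a maximizer of $\bar H$.
\end{lemma}

\begin{proof}
Let $G_k$ be given by Lemma~\ref{lem:afriat}(b) with $\eta=1/k$, and multiply it by a positive constant so that $|G_k|\le1/k$ on $\Delta(\cY)$. Let $q^k$ fit the strictly concave entropy $H+G_k$. If $p\in\cQ_x$ and $|p-q_x|\ge1/k$, then $H(p)\le H(q_x)$ and $G_k(p)<G_k(q_x)$. Therefore $|q^k_x-q_x|<1/k$. By Lemma~\ref{lem:strict}, some $P^k\in\cP[q^k]$ maximizes $\bar H+\bar G_k$. Any limit point of the $P^k$ lies in $\cP[q]$ and maximizes $\bar H$.
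\end{proof}

To handle the two forms of Theorem~\ref{thm:main}(a) together, call $\lambda$ \emph{admissible} if $\lambda=1$, or if $\lambda=0$ and $\cP$ is conservative.

\begin{lemma}\label{lem:suff}
Let $\lambda$ be admissible. Suppose that every entropy $H$ is fitted by a selection $q$ such that $P\mapsto\bar H(P+\lambda q)$ attains its maximum over $\cP$ at a point of $\cP[q]$. Then, for every loss function, the least-norm rule is a priori minimax optimal.
\end{lemma}

\begin{proof}
Fix $L$ and $\eps>0$. Let $\ell(\alpha)\in\R^\cY$ be the result of adding $\eps|\alpha|^2$ to every coordinate of $L_\alpha$, and let $H(v)=\min_\alpha v\cdot\ell(\alpha)$. For $p\in\Delta(\cY)$ the minimum is attained at a unique $\beta(p)$. Take $q$ as in the hypothesis, with the maximum attained at $P^*\in\cP[q]$, and put $\delta_\eps(x)=\beta(q_x)$.

In the game on $\cQ_x\times\Delta(\cA)$ with payoff $p\cdot\ell(\alpha)$, the point $q_x$ is maximin and $\delta_\eps(x)$ is the only best response to it. So $\delta_\eps(x)$ is minimax; that is, it minimizes $\varphi_x(\alpha)+\eps|\alpha|^2$, where $\varphi_x(\alpha)=\max_{p\in\cQ_x}p\cdot L_\alpha$. Let $\delta_0$ be the least-norm rule. Comparing with $\delta_0(x)$ gives $|\delta_\eps(x)|\le|\delta_0(x)|$ and $\varphi_x(\delta_\eps(x))\le\min\varphi_x+\eps$. Hence $\delta_\eps\to\delta_0$ as $\eps\to0$.

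Now consider the game in which the bookie chooses $P\in\cP$, the agent chooses $\delta$, and the payoff is $\sum_x(P_x+\lambda q_x)\cdot\ell(\delta(x))$. Here $P^*$ is maximin. Since $\lambda$ is admissible, row $x$ of $P^*+\lambda q$ is a positive multiple of $q_x$, so $\delta_\eps$ is the only best response to $P^*$. Therefore $(P^*,\delta_\eps)$ is a saddle point. For all $P\in\cP$ and all $\delta$, we get
\[
\sum_xP_x\cdot\ell(\delta_\eps(x))\le\sum_xP^*_x\cdot\ell(\delta_\eps(x))\le\sum_xP^*_x\cdot\ell(\delta(x)).
\]
The first inequality holds because the term involving $\lambda$ does not depend on $P$, and the second by the definition of $\beta$. Thus $\max_PP\cdot L_{\delta_\eps}\le\max_PP\cdot L_\delta+\eps$. Now let $\eps\to0$.
\end{proof}

\thmMain*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part (a), fix an admissible $\lambda$. Suppose first that, for every acyclic $q$ and every $P\in\cP$, we can write $T(P+\lambda q)=P'+\lambda q+c$ with $P'\in\cP[q]$ and $c\in C(q)$. Given an entropy $H$, choose an acyclic $q$ that fits it, and choose $f$ as in (O1). For each $P\in\cP$, \eqref{eq:garble} gives
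\[
\bar H(P+\lambda q)\le\bar H(T(P+\lambda q))\le T(P+\lambda q)\cdot f\le(P'+\lambda q)\cdot f=\bar H(P'+\lambda q).
\]
So Lemma~\ref{lem:suff} applies. The least-norm rule is always a priori minimax optimal, and in particular $\cQ$ is optimal.

Conversely, let $\cQ$ be optimal, let $q$ be acyclic, and let $P\in\cP$. Lemma~\ref{lem:max} with $H=0$ shows that the compact convex set $\cP[q]$ is nonempty. Suppose that the compact convex set of garblings of $P+\lambda q$ is disjoint from the closed convex set $\cP[q]+\lambda q+C(q)$. Separate them strictly by an array $f$ that takes the larger values on the garblings. Then $f$ is bounded above on $C(q)$, so $f\in F(q)$. By \eqref{eq:garble}, (O2), and Lemma~\ref{lem:max},
\begin{equation}\label{eq:sep}
\bar H_f(P+\lambda q)>\max_{P'\in\cP[q]}(P'+\lambda q)\cdot f=V(H_f)+\lambda\sum_xH_f(q_x).
\end{equation}
By optimality, some rule for the loss function $f$ is both based on $\cQ$ and a priori minimax optimal. Its array of losses $g$ satisfies $P\cdot g\le V(H_f)$ and $q_x\cdot g_x\le H_f(q_x)$, by \eqref{eq:value}. Since $\bar H_f(P+\lambda q)\le(P+\lambda q)\cdot g$, this contradicts \eqref{eq:sep}.

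For part (b), suppose that the inclusion holds for all acyclic $q$. Let $\delta$ be based on $\cQ$, and choose an acyclic $q$ that fits $H_L$. Write any $P\in\cP$ as $P'+c$ with $P'\in\cP[q]$ and $c\in C(q)$. By (O1),
\[
P\cdot L_\delta\le P'\cdot L_\delta=\bar H_L(P')\le V(H_L),
\]
so $\delta$ is a priori minimax optimal.

Conversely, let $\cQ$ be sound, and hence optimal. Suppose that $q$ is acyclic and that some $P\in\cP$ lies outside $\cP[q]+C(q)$. As above, separation and Lemma~\ref{lem:max} give $f\in F(q)$ with $P\cdot f>\max_{P'\in\cP[q]}P'\cdot f=V(H_f)$. By (O2), the identity rule for $f$ is based on $\cQ$. But it is not a priori minimax optimal, a contradiction.
\end{proof}

\corKnown*

\begin{proof}[Proof of Corollary~\ref{cor:known}]
If $P\in\cP$ has marginal $m$, then $P=m\otimes q+\sum_{x:m(x)>0}m(x)[P^x-q_x]_x$, and the sum lies in $C(q)$. So the condition implies soundness by Theorem~\ref{thm:main}(b), and soundness implies optimality. Optimality implies that $\cP[q]\neq\emptyset$ for all acyclic $q$. If $\cP_\cX=\{m\}$, this says that $m\otimes q\in\cP$.
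\end{proof}

We turn to the results of Section~\ref{sec:unique}, for which we need two more lemmas.

\begin{lemma}\label{lem:irred}
If $\cP$ is conservative and $H$ is an entropy, then $\bar H$ has an irreducible maximizer.
\end{lemma}

\begin{proof}
Among the maximizers of $\bar H$, which form a compact convex set, choose $P$ with $\bar B(P)$ as large as possible. By \eqref{eq:garble}, any garbling $P'\in\cP$ of $P$ is also a maximizer and has $\bar B(P')=\bar B(P)$. If $P$ and $P'$ had different conditionals at some $x$, then $(P+P')/2$ would be a maximizer with a larger value of $\bar B$.
\end{proof}

The next proof combines the perturbation argument of \citet{ABB53} with the separation argument that underlies the theorem of \citet{Bla53}.

\begin{lemma}\label{lem:abb}
Let $\cQ$ be optimal, let $H$ be an entropy, and let $P$ be a maximizer of $\bar H$. Then some garbling of $P$ lies in $\cP[q]$, for some selection $q$ that fits $H$. In particular, if $\cP$ is conservative and $P$ is irreducible, then $(P^x)_{x\in\cX}$ is a selection that fits $H$.
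\end{lemma}

\begin{proof}
Let $\cG$ be the set of entropies defined by subsets $K$ of $[-1,1]^\cY$. It is convex, by taking Minkowski combinations of the sets $K$. It is compact in the uniform norm on $\Delta(\cY)$, because the nonempty compact convex subsets of a cube form a compact space in the Hausdorff metric. For $\eps>0$, $P'\in\cP$, and $G\in\cG$, put
\[
\Phi(P',G)=(\bar H+\eps\bar G+\eps^2\bar B)(P')-(\bar H+\eps\bar G+\eps^2\bar B)(P).
\]
This function is continuous, concave in $P'$, and affine in $G$. Let $(P^\eps,G^\eps)$ be a saddle point. By Lemma~\ref{lem:strict}, $P^\eps\in\cP[q^\eps]$, where $q^\eps$ fits $H+\eps G^\eps+\eps^2B$. Moreover, $\Phi(P^\eps,G)\ge\Phi(P^\eps,G^\eps)\ge\Phi(P,G^\eps)=0$ for all $G$. Since $\bar H(P^\eps)\le\bar H(P)$ and $-1\le\bar B\le0$ on $\cP$, it follows that $\bar G(P^\eps)\ge\bar G(P)-\eps$.

Let $(P^0,q)$ be a limit point of $(P^\eps,q^\eps)$ as $\eps\to0$. Then $q$ fits $H$, $P^0\in\cP[q]$, and $\bar G(P^0)\ge\bar G(P)$ for all $G\in\cG$. If $P^0$ were not a garbling of $P$, separation would give an array $f$ with entries in $[-1,1]$ such that
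\[
\bar H_f(P^0)\le P^0\cdot f<\min_T\,(TP)\cdot f=\bar H_f(P).
\]
This is impossible, since $H_f\in\cG$.
\end{proof}

\thmUnique*

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
(a) If $P$ is irreducible, then $P^x\in\cQ_x$ by Lemma~\ref{lem:abb} with $H=0$. Conversely, given $p\in\cQ_x$, let $H(p')=-|p'-p|^2$, and let $P$ be an irreducible maximizer of $\bar H$. By Lemma~\ref{lem:strict}, $P^x=p$.

(b) Necessity follows from part (a) and Theorem~\ref{thm:main}(a). For sufficiency, given an entropy $H$, let $q$ be an acyclic selection from $\cQ^*$ that fits $H$, and let $P$ be an irreducible maximizer of $\bar H$. Since $P^x\in\cQ^*_x$, we have $V(H)=\sum_xm(x)H(P^x)\le\bar H(m\otimes q)$. So $m\otimes q\in\cP[q]$ is a maximizer, and Lemma~\ref{lem:suff} applies with $\lambda=0$.
\end{proof}

\thmComplete*

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Suppose that $\cQ$ is complete, and hence optimal. Let $P$ be irreducible, with conditionals $q$. By Theorem~\ref{thm:unique}, $q$ is a selection. By separation, it suffices to show that any array $f$ whose inner product with every element of $(\cP-P)\cup R(q)$ is nonpositive has the same property on $S(q)$. For such an $f$, we have $q_x\cdot f_x=H_f(q_x)$ for all $x$, and so
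\[
V(H_f)\le\max_{P'\in\cP}P'\cdot f=P\cdot f=\bar H_f(P)\le V(H_f).
\]
Thus the identity rule for $f$ is a priori minimax optimal, and $P$ is a maximizer of $\bar H_f$. By completeness, the identity rule is based on $\cQ$. By Lemma~\ref{lem:abb}, $q$ fits $H_f$. So \eqref{eq:value} gives $\max_{p\in\cQ_x}p\cdot f_x=H_f(q_x)=q_x\cdot f_x$, as required.

Conversely, assume the condition, and let $\delta$ be a priori minimax optimal for $L$. Let $P$ be an irreducible maximizer of $\bar H_L$, with conditionals $q$. Then $(P,\delta)$ is a saddle point. Since $P$ is a best response to $\delta$, the inner product with $L_\delta$ is nonpositive on $\cP-P$. Since $\delta$ is a best response to $P$ and all $P(x)$ are positive, $q_x\cdot L_{\delta(x)}=H_L(q_x)$ for all $x$, so it is nonpositive on $R(q)$. It is therefore nonpositive on $S(q)$. Hence $\max_{p\in\cQ_x}p\cdot L_{\delta(x)}\le H_L(q_x)\le\max_{p\in\cQ_x}H_L(p)$, and $\delta$ is based on $\cQ$ by \eqref{eq:value}.
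\end{proof}

\corCoarse*

\begin{proof}[Proof of Corollary~\ref{cor:coarse}]
If $\cP$ is rectangular, conditioning is optimal by Corollary~\ref{cor:known}. Conversely, let $\cQ$ be optimal. Call a nonnegative array \emph{full} if row $x$ has support exactly $\cY_x$ for every $x$. By convexity, full distributions are dense in $\cP$. If $P\in\cP$ is full and $TP\in\cP$, then $T(x\mid z)>0$ implies that $\cY_z\subseteq\cY_x$, and so $x=z$. Thus full members of $\cP$ are irreducible, and Theorem~\ref{thm:unique}(a) shows that $\cQ$ is conditioning. Full selections are dense among selections. They are acyclic, because a mixture that gives positive weight to some $q_z$ with $z\ne x$ has mass outside $\cY_x$.

Let $P\in\cP$ and a selection $q$ both be full. By Theorem~\ref{thm:main}(a), $TP=P'+c$ for some $T$, some $P'\in\cP[q]$, and some $c\in C(q)$. Given $h\in\R^\cX$, define $f_x(y)=h_x$ for $y\in\cY_x$ and $f_x(y)=N$ otherwise. For large $N$, we have $f\in F(q)$ and $H_f(P_x)=P(x)h_x$. Therefore
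\[
\sum_xP(x)h_x=\bar H_f(P)\le(TP)\cdot f\le P'\cdot f=\sum_xP'(x)h_x.
\]
Since $h$ is arbitrary, $P$ and $P'$ have the same marginal $m$ on $\cX$, and so $m\otimes q=P'\in\cP$. Rectangularity follows by taking limits.
\end{proof}

\corBayes*

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
If $\Gamma$ is a singleton, conditioning is optimal. Under independence, ignoring is optimal by Theorem~4.3 of GH. Conversely, let $\cQ$ be optimal, and suppose that $\Gamma$ has at least two members. A garbling preserves the marginal on $\cY$, so every member of $\cP$ is irreducible and $\cQ$ is conditioning. Since $W$ is strictly positive, the posterior at any one observation determines the prior.

Let $P$ be the midpoint of two distinct members of $\cP$, and fix $x$ and $z$. For a symmetric positive definite matrix $M$, consider the entropy $H(p)=-(p-P^x)\cdot M(p-P^x)$. By Lemma~\ref{lem:strict}, the conditionals of a maximizer of $\bar H$ fit $H$. Its conditional at $x$ is then $P^x$, so the maximizer is $P$ itself. Thus $P^z$ maximizes $H$ on $\cQ_z$. But $P^z$ lies strictly between two distinct points of $\cQ_z$, with difference $d$, say. Writing $w=P^z-P^x$, we get $d\cdot Mw=0$. This holds for all positive definite $M$, and so by linearity for all symmetric $M$. Taking $M=dw^{\top}+wd^{\top}$ gives $|d|^2|w|^2+(d\cdot w)^2=0$, so $w=0$. Thus $X$ and $Y$ are independent under $P$. Such midpoints are dense in $\cP$, and the result follows.
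\end{proof}

It remains to prove Theorem~\ref{thm:hard}. We first bound the number of actions that matter.

\begin{lemma}\label{lem:actions}
If an update is not optimal, not sound, or not complete, then this is witnessed by a loss function with $2n$ actions, and hence also by one with any larger number of actions.
\end{lemma}

\begin{proof}
Take any witness $L$. Choose an a priori minimax-optimal rule $\delta$ and a rule $\delta'$ based on $\cQ$. In the case of soundness or completeness, let the offending rule be one of the two. Form a new loss function whose $2n$ actions are the randomized actions $\delta(x)$ and $\delta'(x)$. Every new rule corresponds to an old rule with the same losses, and the values in \eqref{eq:value} are unchanged. So a new rule is a priori minimax optimal, or based on $\cQ$, exactly when the corresponding old rule is, and the failure persists. More actions can be added by duplication.
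\end{proof}

For hardness, we use the $\exists\R$-completeness of \emph{simple stretchability} (\citealp{Mne88,Sho91}; see \citealp{Mat14}), in the following form. The input is a sign $\chi_{ijk}\in\{-1,1\}$ for each triple $1\le i<j<k\le r$, where $r\ge3$. It is \emph{stretchable} if there are affine functions $g_1,\dots,g_r:\R\to\R$, with strictly decreasing slopes, such that $\chi_{ijk}(g_j-g_i)<0$ at the point where $g_i$ and $g_k$ cross. The problem is usually posed by numbering the lines by slope and prescribing the order in which each is crossed by the others. That version translates directly into this one: the crossing of $g_i$ and $g_k$ lies between the other two crossings of the triple, and $\chi_{ijk}$ specifies which of those two comes first.

\thmHard*

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Membership.} Conditioning gives the sets
\[
\cQ_x=\Big\{U_x:U\in\mathrm{cone}(\cP),\ \sum_yU(x,y)=1\Big\},
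\]
which are projections of polyhedra with descriptions of polynomial size. By Lemma~\ref{lem:actions}, we can quantify existentially over a loss function $L$ with $2n$ actions. By linear programming duality, the conditions $\max_{P\in\cP}P\cdot L_\delta\le v$ and $\max_{p\in\cQ_x}p\cdot L_{\delta(x)}\le h_x$ can be written as linear constraints on $\delta$, $v$, $h_x$, and polynomially many auxiliary variables, with coefficients affine in $L$. So the a priori minimax value $v$ and the a posteriori minimax values $h_x$ are values of linear programs of polynomial size. Given the $h_x$, so is the least a priori worst-case loss $v'$ of a rule based on $\cQ$. The value of a linear program is defined by an existential formula, which asserts that there are primal and dual feasible solutions with that value.

Optimality fails at $L$ if $v'>v$. Soundness fails if some $\delta$ based on $\cQ$ and some $P\in\cP$ have $P\cdot L_\delta>v$. Completeness fails if some a priori minimax-optimal $\delta$, some $x$, and some $p\in\cQ_x$ have $p\cdot L_{\delta(x)}>h_x$. All three conditions are existential, so the four problems are in $\forall\R$.

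\medskip\noindent\emph{The reduction.} Given $\chi$, we use the outcomes $1,\dots,r$, two further outcomes $u$ and $v$, and one outcome for each of the following \emph{tests}. A test $c$ is a polyhedral cone $K_c\subseteq\R^\cY$, defined by two constraints:
\begin{align*}
&p(u)=2p(v),\quad p(i)\ge p(i+1) &&\text{(one test for each $i<r$)};\\
&p(v)=2p(u),\quad p(i)\le p(i+1) &&\text{(one test for each $i<r$)};\\
&\chi_{ijk}(p(j)-p(i))\ge0,\quad \chi_{ijk}(p(j)-p(k))\ge0 &&\text{(one test for each $i<j<k$)}.
\end{align*}
Let $Z$ be the set of tests, let $\cX=\{u,v\}\cup Z$, and let $\cY=\cX\cup\{1,\dots,r\}$. Write $e_y$ for the point mass at $y$. Define
\begin{align*}
\cQ_u&=\Delta(\cY),\\
\cQ_v&=\{p\in\Delta(\cY):p(u)\le p(Z)\},\\
\cQ_c&=\{p\in\Delta(\cY)\cap K_c:p(Z\setminus\{c\})\le p(u)+p(v)\}\qquad(c\in Z).
\end{align*}
Let $m$ be uniform on $\cX$, let $\sigma(q)=\sum_xq_x(x)$, and let
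\[
\cP=\{m\otimes q:q\text{ is a selection from }\cQ\text{ and }\sigma(q)\le n-1/5\}.
\]
This set has the required form and a description of polynomial size. Note that $e_x\in\cQ_x$ for all $x$, and $e_1\in\cQ_u\cap\cQ_v$. Any point of any $\cQ_x$ thus extends to a selection with $\sigma(q)\le n-1$, by using $e_1$ at one of $u$ and $v$. So $\cQ$ is conditioning for $\cP$.

\medskip\noindent\emph{Claim 1: If some acyclic $q$ has $q_x(x)>3/4$ for all $x$, then $\chi$ is stretchable.}
Fix $c\in Z$. The point $q_c$ lies in both $\cQ_u$ and $\cQ_v$, and differs from $q_u$ and $q_v$. So $c$ comes after both $u$ and $v$ in the enumeration, and $\cQ_c$ contains no point of the segment $I=[q_u,q_v]$ other than possibly $q_c$. Every $p\in I$ has $p(u)+p(v)>3/4$, so $p\ne q_c$ and $p(Z\setminus\{c\})\le p(u)+p(v)$. Hence $I$ is disjoint from $K_c$.

Both $p(u)-2p(v)$ and $p(v)-2p(u)$ change sign along $I$. So there are $s,t\in I$ with $s(u)=2s(v)$ and $t(v)=2t(u)$. The first two kinds of tests show that $s(1)<\dots<s(r)$ and $t(1)>\dots>t(r)$. The functions $g_i(\tau)=(1-\tau)s(i)+\tau t(i)$ therefore have strictly decreasing slopes, and any two of them cross at some $\tau\in(0,1)$. Where $g_i$ and $g_k$ cross, the point $p=(1-\tau)s+\tau t\in I$ has $p(i)=p(k)$. Since $p$ is outside the cone for the triple $i<j<k$, we get $\chi_{ijk}(g_j(\tau)-g_i(\tau))<0$. This proves Claim 1.

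\medskip\noindent\emph{Claim 2: If $\chi$ is stretchable, then some acyclic $q$ has $\sigma(q)=n-1/10$.}
Take functions $g_i$ that realize $\chi$. After an increasing affine change of variable, all their crossings lie in $(1/3,2/3)$. Now subtract the average of the $g_i$ from each of them, multiply by a small positive constant, and add $1/(20r)$. They still realize $\chi$, are nonnegative on $[0,1]$, and sum to $1/20$. Put
\[
w(\tau)=\tfrac{19}{20}\big((1-\tau)e_u+\tau e_v\big)+\sum_ig_i(\tau)e_i\qquad(0\le\tau\le1).
\]
This segment avoids every $K_c$. For the first two kinds of tests, the equality constraint forces $\tau=1/3$ and $\tau=2/3$ respectively, and there the $g_i$ are respectively strictly increasing and strictly decreasing in $i$. For a triple, choose $\mu\in(0,1)$ so that $g_j-\mu g_i-(1-\mu)g_k$ is constant. Evaluating at the crossing of $g_i$ and $g_k$ shows that this constant has sign $-\chi_{ijk}$. So the two constraints of the test never hold together.

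Let $q_u=w(0)$, $q_v=w(1)$, and $q_c=e_c$, so that $\sigma(q)=n-1/10$. Enumerate $\cX$ as $u$, then $v$, then the tests. The segment $[q_u,q_v]$ meets $\cQ_v$ only in $q_v$. Consider a point $\mu w(\tau)+\sum_{c'\in Z}\mu_{c'}e_{c'}$ of $\conv\{q_x:x\in\cX\}$ that lies in $\cQ_c$. The constraints of $K_c$ are homogeneous and do not involve the coordinates in $Z$, so $\mu=0$. The remaining constraint of $\cQ_c$ then gives $\mu_{c'}=0$ for $c'\ne c$, so the point is $e_c$. Thus $q$ is acyclic, which proves Claim 2.

\medskip\noindent\emph{Conclusion.} If $\chi$ is stretchable, then $\cP[q]$ is empty for the selection of Claim 2. By Theorem~\ref{thm:main}(a), conditioning is not optimal, and hence it is neither sound nor complete.

If $\chi$ is not stretchable, Claim 1 shows that every acyclic $q$ has $\sigma(q)\le n-1/4<n-1/5$. So conditioning is sound, by Corollary~\ref{cor:known}. To see that it is complete, let $\delta$ be a priori minimax optimal for $L$, and let $q$ be an acyclic selection that fits $H_L$. Then $m\otimes q$ is a maximizer of $\bar H_L$, so it forms a saddle point with $\delta$. Since the constraint on $\sigma$ is slack, moving $q_x$ slightly toward any $p\in\cQ_x$ keeps $m\otimes q$ in $\cP$. Hence $p\cdot L_{\delta(x)}\le q_x\cdot L_{\delta(x)}=H_L(q_x)$, and $\delta$ is based on $\cQ$. This proves that all four problems are $\forall\R$-hard.

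For the last statement of the theorem, it suffices by Theorem~\ref{thm:unique}(a) to show that $\cQ^*=\cQ$. Given $p\in\Delta(\cY)$, let $q$ select from each $\cQ_x$ the point nearest to $p$; in particular, $q_u=p$. We cannot have both $p(u)>3/4$ and $q_v(v)>3/4$. If we did, then for any $c\in Z$ the direction $d=e_u+e_c-2e_v$ would satisfy
\[
(q_v-p)\cdot d<-\tfrac12+\tfrac14-1<0,
\]
and a small step from $q_v$ in direction $d$ would stay in $\cQ_v$ and come closer to $p$. So $\sigma(q)\le n-1/4$, and $m\otimes q\in\cP$. This distribution is the only maximizer of $\bar H$ for $H(p')=-|p'-p|^2$, so it is irreducible by Lemma~\ref{lem:irred}. If $p\in\cQ_x$, its conditional at $x$ is $p$. Thus $\cQ_x\subseteq\cQ^*_x$, and the reverse inclusion is immediate.
\end{proof}

\end{document}
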